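# Sharp convergence rate and Gaussian fluctuations of Nash equilibria in an optimal-exit MFG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the many-player limit of a first-order mean field game in which agents leave a compact domain under a speed limit that depends on the surrounding crowd. The interaction is smooth and switched off at the boundary. Initial positions are independent, with a bounded density supported in the interior, and each player chooses a route in advance, possibly at random. No monotonicity is assumed, and the value function may have shocks where the crowd stands.

In every dimension and for every interaction strength, we show that all Nash equilibria of the $N$-player game are within $O(N^{-1/2})$ of equilibria of mean field games whose speed limit is perturbed by $O(N^{-1/2})$, with Gaussian tails. If the interaction is weak, or if all mean field equilibria are nondegenerate, the set of Nash equilibria converges to the whole set of mean field equilibria at this optimal rate. In the nondegenerate case we also prove a central limit theorem. Nondegeneracy holds for almost every time-dependent perturbation of the speed limit. The main tool is a linear stability estimate for almost optimal routes, deduced from semi-concavity in space.

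## 1. Introduction

Mean field games (MFGs) were proposed by Lasry and Lions [19] and by Huang, Malhamé, and Caines [16] as approximations of games with many symmetric players. For a given model, this raises three questions. How fast do the Nash equilibria converge? Which MFG equilibria do they reach? What is the law of the error?

We consider these questions for the crowd motion model of Mazanti and Santambrogio [21], in the optimal-exit form of Dweik and Mazanti [11]. An agent moves in a compact set $\Omega\subset\mathbb R^d$ and pays its travel time to $\partial\Omega$ plus a cost $g$ at the exit point. If $\rho_t$ is the distribution of the crowd, its trajectory must satisfy
$$|\gamma'(t)|\le V\big(\theta(t,\gamma(t))\big),\qquad \theta(t,x)=b(t,x)+\int_\Omega\chi(x-y)\psi(y)\,d\rho_t(y).$$
We call $\theta$ the *congestion field*. The given function $b$ is a background congestion, and the model of [11] is the case $b=0$. That paper proves existence of equilibria, semi-concavity of the value function, and $L^p$ bounds on $\rho_t$. It leaves uniqueness open and does not consider finitely many players.

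For other MFGs, convergence without a rate follows from compactness arguments; see [13, 18] and, for deterministic games, [14]. Rates, concentration bounds, and a central limit theorem are known when the master equation has a smooth solution [5, 9, 10]. Rates are also known under smallness or displacement monotonicity assumptions [17, 20]. In these quantitative results the equilibrium is unique and the optimal feedback is regular. Without uniqueness, some MFG equilibria may fail to be limits of exact Nash equilibria [7, 22]. For first-order games, Bressan and Nguyen [2] show that multiplicity can persist under perturbation.

No monotonicity structure is known for the optimal-exit game, and its optimal feedback is discontinuous. For instance, when $g=0$ the value function is singular at its maximum points. A small change in the congestion field can therefore send agents near the singular set to a different exit.

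Our results are as follows.

- For any interaction strength, every Nash equilibrium solves the MFG fixed point equation up to an error of order $N^{-1/2}$, with Gaussian tails (Theorem 5.3).
- If the interaction is weak, or all MFG equilibria are nondegenerate, every Nash equilibrium is within $O(N^{-1/2})$ of a MFG equilibrium, and every MFG equilibrium is within $O(N^{-1/2})$ of an exact Nash equilibrium (Theorem 5.4).
- In the nondegenerate case, all Nash equilibria near a given MFG equilibrium have the same Gaussian fluctuations (Theorem 5.6).
- For every admissible $\Omega,V,\chi,\psi,g,\rho_0$, nondegeneracy holds for almost every background $b$ (Theorem 4.5).

To our knowledge, a central limit theorem was not previously available for Nash equilibria converging to a first-order MFG with shocks.

We require no regularity of $\partial\Omega$, and $g$ is only Lipschitz. We do assume that $\chi$ and $\psi$ are smooth and that $\psi$ and $\nabla\psi$ vanish on $\partial\Omega$, so the discontinuous cut-off also treated in [11] is excluded. The initial density is bounded and supported in the interior. Strategies are mixed and open-loop. For the particular background $b=0$ we do not prove nondegeneracy. In that case Theorem 5.3 and the weak-interaction part of Theorem 5.4 need no further assumption, while the central limit theorem is conditional.

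The key estimate is Theorem 3.5. Although an optimal route does not depend continuously on the congestion field, all routes that become optimal under a perturbation of size $r$ stay within a distance $\omega_r(x)$ of the original one, and $\omega_r$ has integral $O(r)$. The proof uses semi-concavity in space, as the density estimates of [11] do. Related integral bounds on the oscillation of gradients of convex functions appear in [6].

The remaining arguments adapt classical ideas. Theorem 4.5 follows the approach of Smale [26] and Debreu [8], in the nonsmooth form of Rader [25]. The covering in Theorem 5.3 comes from the construction of exponential attractors [12]. Linearizing the expectation of a discontinuous random equation is a standard device in statistics [23].

Section 2 fixes the assumptions. Section 3 studies the control problem of one agent, Section 4 the mean field game, and Section 5 the game with $N$ players.

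## 2. Notations and definitions

Let $d\ge1$ and let $\Omega\subset\mathbb R^d$ be the closure of a bounded open set. Throughout the paper we assume:

- **(H1)** $V\in C^2(\mathbb R)$ and $0<k_{\min}\le V\le k_{\max}<\infty$.
- **(H2)** $g:\partial\Omega\to\mathbb R$ is $\lambda$-Lipschitz, with $\lambda k_{\max}<1$.
- **(H3)** $\chi,\psi\in C^\infty(\mathbb R^d)$, and $\psi=0$, $\nabla\psi=0$ on $\partial\Omega$.
- **(H4)** $\rho_0$ is a bounded probability density whose support $S$ lies in the interior of $\Omega$.

Set
$$L_{\max}=k_{\max}\big(\operatorname{diam}(\Omega)/k_{\min}+\max g-\min g\big),\qquad T=(L_{\max}+1)/k_{\min}.$$
Let $B$ be a closed ball containing the $1$-neighborhood of $\Omega$, and let $Q=[0,T]\times B$. Fix an integer $m>d/2+1$ and define
$$X=C([0,T];C^1(B)),\qquad Y=H^1(0,T;H^m(B)),\qquad Z=L^2(0,T;H^{-m}(\mathbb R^d)).$$
For fields, a norm without subscript is the norm $\sup|\theta|+\sup|\nabla\theta|$ of $X$, where $\nabla$ is the gradient in space. We write $\|\cdot\|_{0,1}$ and $\|\cdot\|_{1,1}$ for the norms of $C^{0,1}(Q)$ and $C^{1,1}(Q)$, normalized so that $\|\theta\|\le\|\theta\|_{0,1}\le\|\theta\|_{1,1}$.

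The spaces $Y$ and $Z$ are separable Hilbert spaces, the embedding $Y\subset X$ is compact, and $C^\infty(Q)$ is dense in $X$. Hence every ball of $Y$ has, for each $\varepsilon>0$, a finite $\varepsilon$-net in $X$ made of smooth functions. The map $y\mapsto\delta_y$ is Lipschitz into $H^{-m}(\mathbb R^d)$.

The background is a function $b\in C^{1,1}(Q)$, and $\beta$ denotes a bound on $\|b\|_{1,1}$. The field created by a trajectory $\gamma:[0,T]\to\Omega$ is
$$\kappa(\gamma)(t,\cdot)=\Psi(\gamma(t)),\qquad \Psi(y)=\chi(\cdot-y)\psi(y).$$
By (H3), $D\Psi=0$ on $\partial\Omega$. For $k_{\max}$-Lipschitz $\gamma$, the field $\kappa(\gamma)$ is uniformly bounded in $Y$ and in $C^{0,1}(Q)$. Fix $M_1$ with $\beta+\|\kappa(\gamma)\|_{0,1}+1\le M_1$ for all such $\gamma$, and set
$$\mathcal B=\{\theta\in X:\|\theta\|\le M_1\}.$$
Positive constants $c,C$ may change from line to line. They depend only on the above data, unless stated otherwise.

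We use Bernstein's inequality in a separable Hilbert space [24]. If $\xi_1,\dots,\xi_N$ are independent and identically distributed, with $|\xi_1|\le H$ and $\mathbb E|\xi_1|^2\le v$, then
$$\mathbb P\Big(\Big|\frac1N\sum_i\xi_i-\mathbb E\xi_1\Big|\ge u\Big)\le2\exp\Big(-\frac{Nu^2}{2v+2Hu}\Big).\tag{2.1}$$

## 3. Exit-time optimal control problem

### 3.1. Routes and first properties

A *route* consists of a number $L\in[0,L_{\max}]$ and a $1$-Lipschitz curve $\sigma:\mathbb R^+\to\Omega$, constant on $[L,\infty)$, with $\sigma(L)\in\partial\Omega$. We denote it simply by $\sigma$. The set $\Sigma$ of routes is compact for the distance
$$\mathbf d_\infty(\sigma,\tilde\sigma)=|L-\tilde L|+\sup|\sigma-\tilde\sigma|.$$
Let $\Sigma_x$ be the set of routes starting at $x$. On $\Sigma_x$ we also use the discrepancy
$$\mathbf d(\sigma,\tilde\sigma)=|L-\tilde L|+\|\sigma'-\tilde\sigma'\|_{L^2(0,L\wedge\tilde L)}.$$
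It is bounded, and $\mathbf d_\infty\le C\mathbf d$.

In a field $\theta\in X$, an agent advances along $\sigma$ according to
$$s'(t)=V\big(\theta(t,\sigma(s(t)))\big),\qquad s(0)=0,$$
and its trajectory is $\gamma^{\theta,\sigma}(t)=\sigma(s(t))$. With $f=1/V(\theta)$, the inverse function $t(s)$ solves $t'=f(t,\sigma(s))$. The cost, the value function, and the optimality gap are
$$J^\theta(\sigma)=t(L)+g(\sigma(L)),\qquad\varphi^\theta(x)=\inf_{\Sigma_x}J^\theta,\qquad\operatorname{gap}^\theta(\sigma)=J^\theta(\sigma)-\varphi^\theta(\sigma(0)).$$

This is the control problem of [11] started at time $0$. Indeed, a trajectory with $|\gamma'|\le V(\theta(t,\gamma))$ becomes a $1$-Lipschitz curve in the parameter $s=\int_0^tV(\theta(\cdot,\gamma))$. By (H2), continuing after a first contact with $\partial\Omega$ strictly increases the cost. A curve with $L>L_{\max}$ costs more than the segment to the nearest boundary point, whatever the field.

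**Lemma 3.1.** *Let $\theta,\tilde\theta\in\mathcal B$ and $\sigma,\tilde\sigma\in\Sigma$. With the obvious notation,*
$$|s(t)-\tilde s(t)|+|\gamma^{\theta,\sigma}(t)-\gamma^{\tilde\theta,\tilde\sigma}(t)|\le C\mathbf d_\infty(\sigma,\tilde\sigma)+C\int_0^t\sup_B|\theta-\tilde\theta|,$$
$$\sup_{[0,L_{\max}]}|t-\tilde t|+|J^\theta(\sigma)-J^{\tilde\theta}(\tilde\sigma)|\le C\big(\mathbf d_\infty(\sigma,\tilde\sigma)+\|\theta-\tilde\theta\|\big).$$

*Proof.* The first estimate is Gronwall's inequality for $s-\tilde s$. The second follows since $s',\tilde s'\ge k_{\min}$. ∎

In particular, optimal routes exist.

Suppose now that $\theta\in X$ and $\|\theta\|_{0,1}\le M_1$. Let $\hat\sigma:[0,L]\to B$ be an absolutely continuous curve from a point of $\Omega$ to a point of $\partial\Omega$. Let $v\ge|\hat\sigma'|$ with $\int v\le L_{\max}+1$, and solve $\hat t'=vf(\hat t,\hat\sigma)$, $\hat t(0)=0$. Then
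$$\varphi^\theta(\hat\sigma(0))\le\hat t(L)+g(\hat\sigma(L)).\tag{3.1}$$
To see this, reparametrize $\hat\sigma$ by $\int v$ and stop it at its first contact with $\partial\Omega$. Applying (3.1) to a short segment followed by an optimal route shows that $\varphi^\theta$ is Lipschitz on $\Omega$.

**Lemma 3.2.** *Let $\theta\in X$ with $\|\theta\|_{0,1}\le M_1$.*

(a) *Every route satisfies $\int_0^L(1-|\sigma'|)\le C\operatorname{gap}^\theta(\sigma)$.*

(b) *If $\sigma$ is optimal, then $\sigma'$ is $C$-Lipschitz on $[0,L]$, and $\|\kappa(\gamma^{\theta,\sigma})\|_{1,1}\le C_\star$ for a constant $C_\star$ depending only on the data.*

*Proof.* In (3.1), let $\hat\sigma$ have the same endpoints as $\sigma$, and let $v\le1$. The function $u=\hat t-t$ satisfies
$$u'=au-(1-v)f(\hat t,\hat\sigma)+O(|\hat\sigma-\sigma|)$$
with $|a|\le C$. Since $u(L)\ge-\operatorname{gap}^\theta(\sigma)$, we get
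$$c\int_0^L(1-v)\le\operatorname{gap}^\theta(\sigma)+C\int_0^L|\hat\sigma-\sigma|.\tag{3.2}$$
The choice $\hat\sigma=\sigma$, $v=|\sigma'|$ gives (a).

Let $\sigma$ be optimal and let $I\subset[0,L]$ be an interval of length $\ell$. Denote by $\mu$ the mean of $\sigma'$ on $I$, and set $\mathcal O=\int_I|\sigma'-\mu|^2\le2\ell(1-|\mu|)$. Replace $\sigma|_I$ by its chord, with $v=|\mu|$ on $I$ and $v=1$ elsewhere. Since $|\hat\sigma-\sigma|\le\sqrt{\ell\mathcal O}$ on $I$, (3.2) gives $\mathcal O\le C\ell\sqrt{\ell\mathcal O}$, that is, $\mathcal O\le C\ell^3$. By Campanato's criterion, $\sigma'$ is $C$-Lipschitz.

Consequently $\gamma'=V(\theta(t,\gamma))\sigma'(s(t))$ is $C$-Lipschitz until the exit time. The function $\partial_t\kappa(\gamma)=D\Psi(\gamma)\gamma'$ vanishes at that time and afterwards, so it is Lipschitz on $Q$. The bounds on the space derivatives are immediate. ∎

We define the set of *regular fields*
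$$\mathcal C=\{\theta:\ \|\theta\|_{0,1}\le M_1,\ \|\theta\|_{1,1}\le\beta+C_\star+1\}\subset\mathcal B.$$
It is compact in $X$. The next lemma shows that changing the field affects two nearby routes in almost the same way.

**Lemma 3.3.** *If $\theta\in\mathcal C$ and $\tilde\theta\in\mathcal B$, the function $J^{\tilde\theta}-J^\theta$ is $C\|\tilde\theta-\theta\|$-Lipschitz on $(\Sigma,\mathbf d_\infty)$.*

*Proof.* Let $t,\tilde t$ be the timings of the same route $\sigma$ in the two fields. Then
$$(\tilde t-t)'=a(\tilde t-t)+(\tilde f-f)(\tilde t,\sigma),\qquad a(s)=\int_0^1\partial_tf\big(t+\mu(\tilde t-t),\sigma\big)\,d\mu.$$
Solving this equation and substituting $s=\tilde s(\tau)$, we obtain
$$J^{\tilde\theta}(\sigma)-J^\theta(\sigma)=\int_0^{\tilde t(L)}\exp\Big(\int_{\tilde s(\tau)}^La\Big)\Big(1-\frac{V(\tilde\theta)}{V(\theta)}\Big)\big(\tau,\gamma^{\tilde\theta,\sigma}(\tau)\big)\,d\tau.$$
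The function $1-V(\tilde\theta)/V(\theta)$ has norm at most $C\|\tilde\theta-\theta\|$ in $X$. By Lemma 3.1 and the $C^{1,1}$ bound on $f$, the quantities $L$, $\tilde t(L)$, $\tilde s$, $a$, and $\gamma^{\tilde\theta,\sigma}$ are bounded and depend on $\sigma$ in a $C$-Lipschitz way, in the uniform norm. ∎

### 3.2. Semi-concavity and almost optimal routes

In this subsection $\theta\in\mathcal C$ is fixed and often omitted from the notation. All constants are uniform in $\theta$. Let $3\delta_0=\operatorname{dist}(S,\partial\Omega)$ and $\Omega_j=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>j\delta_0\}$ for $j=1,2$.

We attach a dual arc to every route $\sigma$ starting in $\Omega_1$, optimal or not. Evaluate $f$ and its derivatives at $(t(s),\sigma(s))$, and set
$$E(s)=\exp\int_s^L\partial_tf,\qquad p(s)=-q+\int_0^sE\nabla f,\qquad e=Ef\sigma'-p,$$
where $q=q(\sigma)\in\mathbb R^d$ is chosen so that $\int_0^Le=0$. All these quantities are uniformly bounded.

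**Lemma 3.4.** *There are $h_0\in(0,\delta_0]$ and $C_{\rm sc}>0$ such that, for $x\in\Omega_1$ and $\sigma\in\Sigma_x$:*

(a) $\|e\|_{L^2}^2\le C\operatorname{gap}(\sigma)$.

(b) $\varphi(x+h)\le J(\sigma)+q(\sigma)\cdot h+C_{\rm sc}|h|^2$ *for* $|h|\le h_0$.

(c) *If $\bar\sigma\in\Sigma_x$ is optimal, then $\mathbf d(\sigma,\bar\sigma)\le C\big(|q(\sigma)-q(\bar\sigma)|+\operatorname{gap}(\sigma)^{1/2}\big)$.*

*Proof.* Let $w\in H^1(0,L;\mathbb R^d)$ with $w(L)=0$ and $\|w'\|_{L^2}\le c_0$, where $c_0$ is small. Apply (3.1) with
$$\hat\sigma=\sigma+w,\qquad v=1+\sigma'\cdot w'+\tfrac12|w'|^2\ge\tfrac12(1+|\hat\sigma'|^2)\ge|\hat\sigma'|.$$
By Gronwall's inequality, $u=\hat t-t$ satisfies $\sup|u|\le C\|w'\|_{L^2}$. Taylor's formula then gives
$$u'=\partial_tf\,u+f\sigma'\cdot w'+\nabla f\cdot w$$
up to an error of $L^1$ norm at most $C\|w'\|_{L^2}^2$. Multiply by $E$ and integrate, using $Ef\sigma'=p+e$ and $E\nabla f=p'$. This yields
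$$\varphi(x+w(0))\le J(\sigma)+q\cdot w(0)+\int_0^Le\cdot w'+C\|w'\|_{L^2}^2.$$
For (a), take $w'=-\varepsilon e$ with a small constant $\varepsilon$, so that $w(0)=0$. For (b), take $w(s)=(1-s/L)h$ and use $L\ge\delta_0$.

To prove (c), mark the quantities attached to $\bar\sigma$ with a bar. Set
$$\varepsilon=|q-\bar q|+\operatorname{gap}(\sigma)^{1/2},\qquad z=|e|+1-|\sigma'|,\qquad a=Ef.$$
By (a) and Lemma 3.2(a), $\|z\|_{L^2}\le C\varepsilon$ and $\bar z=0$. Moreover $c\le a\le C$ and $|a-|p||\le Cz$, so $|a-\bar a|\le|p-\bar p|+Cz$. Both routes satisfy
$$\sigma'=\frac{p+e}a,\qquad p'=a\frac{\nabla f}f,\qquad t'=f.$$
On $[0,\ell]$, where $\ell=L\wedge\bar L$, it follows that
$$|\sigma'-\bar\sigma'|+|p'-\bar p'|+|t'-\bar t'|\le C\big(|\sigma-\bar\sigma|+|p-\bar p|+|t-\bar t|+z\big).$$
Gronwall's inequality bounds $|\sigma-\bar\sigma|+|p-\bar p|+|t-\bar t|$ by $C\varepsilon$ on $[0,\ell]$. Hence $\|\sigma'-\bar\sigma'\|_{L^2(0,\ell)}\le C\varepsilon$.

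Finally, by (H2), the cost of the longer route exceeds that of the shorter one by at least $(k_{\max}^{-1}-\lambda)|L-\bar L|-C\varepsilon$. The two costs differ by $\operatorname{gap}(\sigma)\le C\varepsilon$, so $|L-\bar L|\le C\varepsilon$. ∎

Part (b), applied to optimal routes, shows that $\varphi-C_{\rm sc}|\cdot|^2$ is concave on every ball of diameter at most $h_0$ contained in $\Omega_1$. This is an interior form of the semi-concavity results of [4, 11]. If $\varphi$ is differentiable at $x\in\Omega_1$, every optimal route from $x$ has $q=\nabla\varphi(x)$, so by (c) there is only one. We denote it by $\sigma_x^\theta$ and its trajectory by $\gamma_x^\theta$. They are defined for almost every $x\in S$. By compactness of $\Sigma$, they are continuous in $x$ where they are defined.

We can now prove the main result of this section.

**Theorem 3.5.** *For every $\theta\in\mathcal C$ and $r>0$ there is a Borel function $\omega_r^\theta:S\to[0,C]$ with*
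$$\int_S\omega_r^\theta(x)\,dx\le Cr$$
*and the following property. If $\varphi^\theta$ is differentiable at $x\in S$ and $\sigma\in\Sigma_x$ satisfies*
$$\operatorname{gap}^\theta(\sigma)\le r\,\mathbf d(\sigma,\sigma_x^\theta)+r^2,\tag{3.3}$$
*then $\mathbf d(\sigma,\sigma_x^\theta)\le\omega_r^\theta(x)$.*

*Proof.* Since $\mathbf d$ is bounded, it suffices to consider small $r$. Write $\mathbf d=\mathbf d(\sigma,\sigma_x^\theta)$ and $\Delta=|q(\sigma)-\nabla\varphi(x)|$. Lemma 3.4(c) and (3.3) give $\mathbf d\le C(\Delta+\sqrt{r\mathbf d}+r)$. Therefore, for some constant $C_1$,
$$\mathbf d\le C(\Delta+r),\qquad\operatorname{gap}(\sigma)\le C_1r(\Delta+r).\tag{3.4}$$

Let $\varrho=2C_1r$ and assume $4\varrho\le h_0$. The function
$$\Phi(h)=\varphi(x)+\nabla\varphi(x)\cdot h+C_{\rm sc}|h|^2-\varphi(x+h)$$
is convex and nonnegative on the ball of radius $2\varrho$. Its mean on that ball is
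$$\mathcal M(x)=\varphi(x)-\varphi_{2\varrho}(x)+c_dC_{\rm sc}\varrho^2,$$
where $\varphi_{2\varrho}(x)$ is the mean of $\varphi$ on the ball of center $x$ and radius $2\varrho$, and $c_d$ depends only on $d$. For $|h|\le\varrho$, Jensen's inequality on the ball of center $h$ and radius $\varrho$ gives $\Phi(h)\le2^d\mathcal M(x)$.

Apply Lemma 3.4(b) with $h$ of length $\varrho$ pointing opposite to $q(\sigma)-\nabla\varphi(x)$. We obtain
$$\varrho\Delta\le\operatorname{gap}(\sigma)+\Phi(h)\le\tfrac12\varrho\Delta+C_1r^2+2^d\mathcal M(x).$$
By (3.4), $\mathbf d\le C(r+\mathcal M(x)/r)$. We define $\omega_r^\theta(x)$ as the minimum of this quantity and a uniform bound for $\mathbf d$.

It remains to integrate. By semi-concavity, $\mathcal M\ge0$ on $\Omega_2$. Fix $\zeta\in C_c^\infty(\Omega_2)$ with $\zeta\ge\mathbb 1_S$, and move the averaging onto $\zeta$:
$$\int_S\mathcal M\le\int\zeta\mathcal M\le\int\varphi\,(\zeta-\zeta_{2\varrho})+C\varrho^2\le Cr^2.\qquad∎$$

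We also need to pass from routes to the fields they create.

**Lemma 3.6.** *Let $\theta\in\mathcal C$ and $\tilde\theta\in\mathcal B$. Let $\sigma,\bar\sigma\in\Sigma_x$, with $\bar\sigma$ optimal for $\theta$. Then*
$$\|\kappa(\gamma^{\tilde\theta,\sigma})-\kappa(\gamma^{\theta,\bar\sigma})\|_Y\le C\big(\mathbf d(\sigma,\bar\sigma)+\|\tilde\theta-\theta\|\big).$$

*Proof.* Let $\varepsilon$ be the quantity in parentheses, and write the trajectories as $\gamma=\sigma\circ s$ and $\bar\gamma=\bar\sigma\circ\bar s$. By Lemma 3.1, $|s-\bar s|+|\gamma-\bar\gamma|\le C\varepsilon$. It remains to compare $D\Psi(\gamma)\gamma'$ and $D\Psi(\bar\gamma)\bar\gamma'$ in $L^2(0,T;H^m(B))$.

As long as $s$ and $\bar s$ are both below $L\wedge\bar L$, Lemma 3.2(b) gives $|\gamma'-\bar\gamma'|\le C\varepsilon+C|\sigma'-\bar\sigma'|(s)$. This has $L^2$ norm at most $C\varepsilon$. Afterwards both trajectories are within $C\varepsilon$ of $\partial\Omega$, where $D\Psi$ vanishes, so each of the two terms is $O(\varepsilon)$. ∎

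## 4. Optimal-exit mean field games

### 4.1. Equilibria and the best reply map

For $\eta\in\mathcal P(\Sigma)$ and $\theta\in\mathcal B$, let
$$\mathcal K(\theta,\eta)=\int_\Sigma\kappa(\gamma^{\theta,\sigma})\,d\eta(\sigma).$$
By Lemma 3.1, $\theta\mapsto b+\mathcal K(\theta,\eta)$ is a contraction of $\mathcal B$ for a norm with an exponential weight in time. Its unique fixed point $\Theta[\eta]$ is the field of a crowd whose routes have law $\eta$. It satisfies $\|\Theta[\eta]\|_{0,1}\le M_1$, and Gronwall's inequality gives
$$\|\Theta[\tilde\eta]-\Theta[\eta]\|\le C\|\mathcal K(\Theta[\eta],\tilde\eta)-\mathcal K(\Theta[\eta],\eta)\|.\tag{4.1}$$
In particular, $\Theta$ is continuous for weak convergence of measures.

**Definition 4.1.** A measure $\eta\in\mathcal P(\Sigma)$ is a *MFG equilibrium* if $\sigma(0)$ has law $\rho_0$ under $\eta$ and $\eta$-almost every route is optimal for $\Theta[\eta]$. We denote by $\mathcal E$ the set of fields $\Theta[\eta]$ of MFG equilibria.

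For $b=0$ this is the Lagrangian notion of [11], written in terms of routes. For $\theta\in\mathcal C$, define
$$F_x(\theta)=\big(\kappa(\gamma_x^\theta),\,\delta_{\gamma_x^\theta(\cdot)}\big)\in Y\times Z,\qquad F(\theta)=(K(\theta),R(\theta))=\int_SF_x(\theta)\rho_0(x)\,dx.$$
Thus $R(\theta)$ is the evolution of a crowd that replies optimally to $\theta$, and $K(\theta)$ is the congestion it creates.

**Proposition 4.2.**

(a) *If $\theta\in\mathcal C$ and $\|y\|_{1,1}\le1$, then $b+K(\theta)+y\in\mathcal C$.*

(b) *$\mathcal E=\{\theta\in\mathcal C:\theta=b+K(\theta)\}$, and each element of $\mathcal E$ is the field of exactly one equilibrium.*

(c) *For $\theta,\tilde\theta\in\mathcal C$,*
$$\|F(\tilde\theta)-F(\theta)\|_{Y\times Z}\le\int_S\|F_x(\tilde\theta)-F_x(\theta)\|_{Y\times Z}\,\rho_0(x)\,dx\le C\|\tilde\theta-\theta\|.\tag{4.2}$$

*Proof.* Lemma 3.2(b) gives (a) and the inclusion $\mathcal E\subset\mathcal C$. For $\theta\in\mathcal C$, the only law of optimal routes with initial distribution $\rho_0$ is the image of $\rho_0$ under $x\mapsto\sigma_x^\theta$. This proves (b). By Lemma 3.3, $\sigma=\sigma_x^{\tilde\theta}$ satisfies (3.3) with $r=C\|\tilde\theta-\theta\|$. Then (c) follows from Theorem 3.5, Lemmas 3.1 and 3.6, and the boundedness of $\rho_0$. ∎

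We say that the interaction is *weak* if $K$ is $\frac12$-Lipschitz on $\mathcal C$ for the norm of $X$. Replacing $\chi$ by $\alpha\chi$ with $|\alpha|\le1$ multiplies $K$ by $\alpha$, and the same set $\mathcal C$ may be kept. By (4.2), the interaction is weak for all small $\alpha$.

### 4.2. Nondegenerate equilibria

By Proposition 4.2, $\theta_*+\varepsilon h\in\mathcal C$ whenever $\theta_*\in\mathcal E$, $h$ is smooth, and $\varepsilon$ is small. The following notion is analogous to the stable solutions of [3].

**Definition 4.3.** A field $\theta_*\in\mathcal E$ is *nondegenerate* if there is a bounded linear map $F'=(K',R'):X\to Y\times Z$ such that
$$F(\theta_*+\varepsilon h)=F(\theta_*)+\varepsilon F'h+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0,\text{ for all }h\in C^\infty(Q),$$
and $I-K'$ is injective on $X$.

In this case $K'$ is compact on $X$, so $\Lambda=(I-K')^{-1}$ is bounded on $X$. Since $\Lambda=I+K'\Lambda$, it is also bounded on $Y$.

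**Proposition 4.4.** *If the interaction is weak, $\mathcal E$ is a singleton. If all elements of $\mathcal E$ are nondegenerate, $\mathcal E$ is finite and nonempty. In both cases,*
$$\operatorname{dist}(\theta,\mathcal E)\le C\|\theta-b-K(\theta)\|\qquad\text{for all }\theta\in\mathcal C.\tag{4.3}$$

*Proof.* The set $\mathcal E$ is always nonempty, by Schauder's theorem on $\mathcal C$. The weak case is the contraction principle.

Let $\theta_*$ be nondegenerate. We claim that $\|\theta-\theta_*\|\le C\|\theta-b-K(\theta)\|$ for $\theta\in\mathcal C$ near $\theta_*$. Otherwise there are $\theta_n=\theta_*+\varepsilon_nh_n\in\mathcal C$ with $\varepsilon_n\downarrow0$, $\|h_n\|=1$, and
$$h_n=\frac{K(\theta_n)-K(\theta_*)}{\varepsilon_n}+o(1).$$
By (4.2), the quotient is bounded in $Y$, so a subsequence of $h_n$ converges in $X$ to some $h\ne0$. Approximating $h$ by smooth functions and using (4.2) again, we see that the quotient converges to $K'h$. Thus $h=K'h$, a contradiction.

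The points of $\mathcal E$ are therefore isolated. Finiteness and (4.3) follow from the compactness of $\mathcal C$ and the continuity of $K$. ∎

**Theorem 4.5.** *Assume (H1)–(H4). Let $e_1,e_2,\ldots\in C^\infty(Q)$ be linearly independent, with dense span in $X$ and $\sum_j\|e_j\|_{1,1}<\infty$. Let $a_1,a_2,\dots$ be independent and uniform on $[-1,1]$. Almost surely, all equilibrium fields for the background $b^a=b+\sum_ja_je_j$ are nondegenerate.*

The perturbation can be made arbitrarily small by scaling the $e_j$.

*Proof.* Choose $\beta$ to bound $\|b^a\|_{1,1}$ for all $a$. Then $\mathcal C$ and $F$ do not depend on $a$. Let $X_n=\operatorname{span}(e_1,\dots,e_n)$.

*Step 1: reduction to finite dimension.* Since $Y$ is a Hilbert space, its compact embedding in $X$ is a norm limit of finite-rank operators. By density, their ranges may be taken in $\bigcup_nX_n$. By (4.2), there are therefore $n_0$ and a bounded linear map $P:Y\to X_{n_0}$ such that $(I-P)K$ is $\frac12$-Lipschitz on $\mathcal C$.

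Fix $n\ge n_0$ and the coefficients $(a_j)_{j>n}$. Set $b'=b+\sum_{j>n}a_je_j$ and $\Xi(\theta)=\theta-b'-(I-P)K(\theta)$. Then
$$\|\tilde\theta-\theta\|\le2\|\Xi(\tilde\theta)-\Xi(\theta)\|\qquad\text{on }\mathcal C.\tag{4.4}$$
If $\theta$ is an equilibrium field for $b^a$, then $\Xi(\theta)=\sum_{j\le n}a_je_j+PK(\theta)\in X_n$. As $(a_1,\dots,a_n)$ ranges over $[-1,1]^n$, these points form a compact set $U\subset X_n$. By (4.4), $\Xi$ has a Lipschitz inverse $\vartheta$ on $U$. The Lipschitz map
$$G(\xi)=\xi-PK(\vartheta(\xi))=\vartheta(\xi)-b'-K(\vartheta(\xi))$$
sends each $\xi\in U$ to the corresponding vector $\sum_{j\le n}a_je_j$.

*Step 2: regular values.* Call $\xi\in U$ *good* if it is a density point of $U$, the map $F\circ\vartheta$ is differentiable at $\xi$ relative to $U$, and $DG(\xi)$ is invertible. The second condition implies that $\vartheta$ and $G$ are differentiable there as well.

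A Hilbert-valued Lipschitz map on a subset of $\mathbb R^n$ has a Lipschitz extension, which is differentiable almost everywhere [1]. Lipschitz maps of $\mathbb R^n$ preserve null sets, and by the area formula their critical values form a null set. Hence, for almost every $(a_1,\dots,a_n)$, all equilibrium fields correspond to good points.

Goodness is a Borel condition on the pair $(a,\theta)$, so the exceptional set of sequences $a$ is analytic and hence measurable. By Fubini's theorem, for almost every $a$, every equilibrium field $\theta_*$ corresponds to a good point for every $n\ge n_0$. Fix such $a$ and $\theta_*$.

*Step 3: differentiability in all directions.* For each $n$, let $\xi=\Xi(\theta_*)$ and $T_n=D\vartheta(\xi)X_n$. Given $v\in X_n$, the density property provides points $\xi+\varepsilon v+o(\varepsilon)$ in $U$. Their images $\theta_\varepsilon\in\mathcal C$ under $\vartheta$ satisfy
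$$\theta_\varepsilon=\theta_*+\varepsilon D\vartheta(\xi)v+o(\varepsilon),\qquad F(\theta_\varepsilon)=F(\theta_*)+\varepsilon D(F\circ\vartheta)(\xi)v+o(\varepsilon).$$
By (4.2), the formula $F_n'(D\vartheta(\xi)v)=D(F\circ\vartheta)(\xi)v$ defines a linear map on $T_n$. For smooth $h$ and $h_n\in T_n$, (4.2) also gives
$$\limsup_{\varepsilon\downarrow0}\Big\|\frac{F(\theta_*+\varepsilon h)-F(\theta_*)}\varepsilon-F_n'h_n\Big\|_{Y\times Z}\le C\|h-h_n\|.\tag{4.5}$$

The quotients $(\Xi(\theta_*+\varepsilon h)-\Xi(\theta_*))/\varepsilon$ do not depend on $n$, and by (4.2) they have a limit point $v_*$ in $X$. Comparing $\theta_*+\varepsilon h$ with $\theta_\varepsilon$ in (4.4), we get $\|h-D\vartheta(\xi)v\|\le2\|v_*-v\|$ for all $v\in X_n$. Thus $\operatorname{dist}(h,T_n)\to0$.

By (4.5), the derivative $F'h$ exists for every smooth $h$ and is linear in $h$. By (4.2) it extends to a bounded map on $X$, and by (4.5) the extension agrees with $F_n'$ on $T_n$.

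Finally, $(I-K')D\vartheta(\xi)=DG(\xi)$, so the range of $I-K'$ contains every $X_n$. Since $K'$ is compact, this range is closed, hence equal to $X$. By the Fredholm alternative, $I-K'$ is injective. ∎

## 5. The game with $N$ players

### 5.1. Definition and first estimates

Let $x_1,\dots,x_N$ be independent with law $\rho_0$ and known to all players. Player $i$ chooses a route $\sigma_i\in\Sigma_{x_i}$. A profile $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_N)$ produces the field, trajectories, and distribution
$$\theta^{\boldsymbol\sigma}=\Theta\Big[\frac1N\sum_i\delta_{\sigma_i}\Big],\qquad\gamma_i=\gamma^{\theta^{\boldsymbol\sigma},\sigma_i},\qquad\rho_t^{\boldsymbol\sigma}=\frac1N\sum_i\delta_{\gamma_i(t)}.$$
In other words, $\gamma_i=\sigma_i(s_i)$ with
$$s_i'=V\Big(b(t,\gamma_i)+\frac1N\sum_j\chi(\gamma_i-\gamma_j)\psi(\gamma_j)\Big).$$

Player $i$ pays $J^{\theta^{\boldsymbol\sigma}}(\sigma_i)$. A *mixed profile* $\pi=(\pi_1,\dots,\pi_N)$ consists of laws $\pi_i\in\mathcal P(\Sigma_{x_i})$, from which the routes are drawn independently. Let $\mathcal J_i(\sigma,\pi)$ be the expected cost of player $i$ when it uses $\sigma$ and the others follow $\pi$. The profile is a *Nash equilibrium* if each $\pi_i$ is supported on minimizers of $\mathcal J_i(\cdot,\pi)$. The strategy sets are compact and the costs are continuous, so Nash equilibria exist [15].

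We write $\mathbb P$ for the law of the initial positions and $\mathbb E_\pi$ for expectation over the routes. A statement holds "with probability at least $p$" if it holds on a measurable event of such probability. For deterministic $\theta\in\mathcal C$, the function $\varphi^\theta$ is almost surely differentiable at every $x_i$. When this is the case, we set
$$F_N(\theta)=(K_N(\theta),R_N(\theta))=\frac1N\sum_iF_{x_i}(\theta),$$
and we measure the distance from $\pi$ to $\theta$ by
$$D(\pi,\theta)=\mathbb E_\pi\Big[\|\theta^{\boldsymbol\sigma}-\theta\|+\frac1N\sum_i\sup_t|\gamma_i(t)-\gamma_{x_i}^\theta(t)|\Big].$$

Let $\eta^\pi=\frac1N\sum_i\pi_i$, $\theta^\pi=\Theta[\eta^\pi]$, and $\nu(\pi)=\mathbb E_\pi\|\theta^{\boldsymbol\sigma}-\theta^\pi\|$. If two profiles differ only in the route of player $i$, then (4.1) and Lemma 3.1 give
$$\|\theta^{\boldsymbol\sigma}-\theta^{\tilde{\boldsymbol\sigma}}\|\le\frac CN\mathbf d_\infty(\sigma_i,\tilde\sigma_i).\tag{5.1}$$
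By (4.1) and independence, with variances taken in the Hilbert space $Y$,
$$\nu(\pi)^2\le\frac C{N^2}\sum_i\operatorname{Var}_{\pi_i}\kappa(\gamma^{\theta^\pi,\sigma_i})\le\frac{C_0^2}N.\tag{5.2}$$
Consequently, for every mixed profile and every $\sigma\in\Sigma_{x_i}$,
$$|\mathcal J_i(\sigma,\pi)-J^{\theta^\pi}(\sigma)|\le CN^{-1/2}.\tag{5.3}$$

**Lemma 5.1.** *Let $\delta>0$. With probability at least $1-C_\delta e^{-c_\delta N}$, every Nash equilibrium satisfies $\operatorname{dist}(\theta^\pi,\mathcal E)\le\delta$.*

*Proof.* Consider Nash equilibria with $N\to\infty$ whose initial empirical measures converge to $\rho_0$. Along a subsequence, $\eta^\pi\rightharpoonup\eta$ and $\theta^\pi\to\theta=\Theta[\eta]$. By (5.3), $\int\operatorname{gap}^{\theta^\pi}d\eta^\pi\to0$. By Lemma 3.1, $\operatorname{gap}^{\theta^\pi}$ converges uniformly to the continuous function $\operatorname{gap}^\theta$. Hence $\eta$ is a MFG equilibrium.

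The conclusion therefore holds once $N$ is large and $\frac1N\sum_i\delta_{x_i}$ lies in a suitable weak neighborhood of $\rho_0$. We may take this neighborhood to be defined by finitely many bounded test functions, and apply (2.1) to them. ∎

**Lemma 5.2.** *There is a constant $A\ge1$ with the following properties. Let $\theta\in\mathcal C$ and $r>0$, assume that $\varphi^\theta$ is differentiable at every $x_i$, and set*
$$W_N(\theta,r)=r+\frac1N\sum_i\omega_{Ar}^\theta(x_i).$$

(a) *Let $\tilde\theta\in\mathcal B$ with $\|\tilde\theta-\theta\|\le r$. If $\pi$ is a mixed profile with $\operatorname{gap}^{\tilde\theta}\le r^2$ on the support of $\eta^\pi$, then*
$$\|\mathcal K(\tilde\theta,\eta^\pi)-K_N(\theta)\|_Y\le CW_N(\theta,r).$$

(b) *If $\pi$ is a Nash equilibrium and $\|\theta^\pi-\theta\|+\nu(\pi)+1/N\le r$, then*
$$D(\pi,\theta)+\|\theta^\pi-b-K_N(\theta)\|_Y+N\nu(\pi)^2\le CW_N(\theta,r).$$

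(c) *There is a constant $C_W$ such that $\mathbb P(W_N(\theta,r)>C_Wr)\le2e^{-cNr}$ for deterministic $\theta$ and $r$.*

*Proof.* Let $\sigma\in\operatorname{spt}\pi_i$, $\bar\sigma=\sigma_{x_i}^\theta$, and $\mathbf d=\mathbf d(\sigma,\bar\sigma)$. In case (a), Lemma 3.3 gives $\operatorname{gap}^\theta(\sigma)\le Cr\mathbf d+r^2$.

In case (b), let $\vartheta_\sigma$ be the random field obtained when player $i$ uses $\sigma$ and the others follow $\pi$. By the Nash property and (5.1),
$$\mathbb E_\pi J^{\vartheta_\sigma}(\sigma)\le\mathbb E_\pi J^{\vartheta_{\bar\sigma}}(\bar\sigma)\le\mathbb E_\pi J^{\vartheta_\sigma}(\bar\sigma)+\frac CN\mathbf d.$$
By Lemma 3.3,
$$\operatorname{gap}^\theta(\sigma)\le J^{\vartheta_\sigma}(\sigma)-J^{\vartheta_\sigma}(\bar\sigma)+C\|\vartheta_\sigma-\theta\|\,\mathbf d.$$
Since $\mathbb E_\pi\|\vartheta_\sigma-\theta\|\le Cr$ by (5.1), taking expectations gives $\operatorname{gap}^\theta(\sigma)\le Cr\mathbf d$.

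In both cases, Theorem 3.5 yields $\mathbf d\le\omega_{Ar}^\theta(x_i)$ if $A$ is large enough. Put $\tilde\theta=\theta^\pi$ in case (b). By Lemma 3.6,
$$\|\kappa(\gamma^{\tilde\theta,\sigma})-\kappa(\gamma_{x_i}^\theta)\|_Y\le C\big(r+\omega_{Ar}^\theta(x_i)\big).$$
Averaging over $\sigma$ and $i$ gives both estimates in $Y$. The left-hand side is uniformly bounded, so its square obeys the same estimate, and (5.2) then bounds $N\nu(\pi)^2$. The bound on $D$ follows from Lemma 3.1.

Finally, $\omega_{Ar}^\theta(x_1)$ is bounded, and by Theorem 3.5 and (H4) its first two moments are at most $Cr$. So (c) follows from (2.1) with $u=r$. ∎

### 5.2. Sharp rate of convergence

Our first result needs no assumption on the set of equilibria.

**Theorem 5.3.** *Assume (H1)–(H4). There are $c,C>0$ such that, for all $N\ge1$ and $r\in(0,1]$, the following holds with probability at least $1-Ce^{-cNr^2}$. For every Nash equilibrium $\pi$ there is $\theta\in\mathcal C$ with*
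$$D(\pi,\theta)\le r,\qquad\|\theta-b-K(\theta)\|\le r.$$
*In particular, $\theta$ is the field of an exact MFG equilibrium for the background $\tilde b=\theta-K(\theta)$, and $\|\tilde b-b\|\le r$.*

*Proof.* *Step 1: a deterministic tree of fields.* Let $C_2=2CC_W+8$, where $C$ is the constant of Lemma 5.2(b). Let $y_1,\dots,y_M$ be a smooth $\frac12$-net in $X$ of the ball of radius $C_2$ of $Y$. Choose $r_0\in(0,1]$ with $r_0\|y_j\|_{1,1}\le1$ for all $j$, and set $r_l=2^{-l}r_0$.

Let $\mathcal T_0\subset\mathcal E$ be a finite $r_0/2$-net of $\mathcal E$. The *children* of $\theta\in\mathcal T_l$ are the fields $b+K(\theta)+r_ly_j$ that lie within $2r_l$ of $\theta$. All these children form $\mathcal T_{l+1}$. By Proposition 4.2(a), $\mathcal T_l\subset\mathcal C$, and $\#\mathcal T_l\le M^l\#\mathcal T_0$.

*Step 2: the good event.* Fix $n$ with $r_n\ge(C_0+1)N^{-1/2}$, and write $\Delta_N=K_N-K$. Consider the conditions:

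1. Every Nash equilibrium satisfies $\operatorname{dist}(\theta^\pi,\mathcal E)\le r_0/2$.
2. $W_N(\theta,2r_l)\le2C_Wr_l$ for all $l\le n$ and $\theta\in\mathcal T_l$.
3. $\|\Delta_N(\theta)\|_Y\le r_n$ for all $\theta\in\mathcal T_0$.
4. $\|\Delta_N(\tilde\theta)-\Delta_N(\theta)\|_Y\le2^{-l/4}r_n$ for all $l<n$, all $\theta\in\mathcal T_l$, and all children $\tilde\theta$ of $\theta$.

By Lemma 5.1 and (2.1), conditions 1 and 3 fail with probability at most $Ce^{-cNr_n^2}$. Each inequality in condition 2 fails with probability at most $2e^{-cNr_l}$, and $r_l\ge2^{l/2}r_n^2$.

Each inequality in condition 4 concerns an average of bounded independent variables whose second moment is at most $Cr_l$, by (4.2). Since $2^{-l/4}r_n\le r_l$, (2.1) shows that it fails with probability at most $2\exp(-cNr_n^22^{l/2})$.

As $Nr_n^2\ge1$, the total probability of failure is at most
$$C\sum_{l\ge0}M^{l+1}\exp(-cNr_n^22^{l/2})\le Ce^{-cNr_n^2}.$$

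*Step 3: descending the tree.* Assume conditions 1–4. Summing along a branch gives $\|\Delta_N(\theta)\|_Y\le8r_n$ for all $\theta\in\mathcal T_l$, $l\le n$.

Let $\pi$ be a Nash equilibrium. We claim that for each $l\le n$ there is $\theta\in\mathcal T_l$ with $\|\theta^\pi-\theta\|\le r_l$. For $l=0$ this follows from condition 1. Suppose it holds at level $l$. By (5.2), Lemma 5.2(b) applies with radius $2r_l$, and gives
$$D(\pi,\theta)+\|\theta^\pi-b-K(\theta)\|_Y\le C_2r_l.\tag{5.4}$$
Hence some field $b+K(\theta)+r_ly_j$ lies within $r_l/2$ of $\theta^\pi$. It is then within $2r_l$ of $\theta$, so it belongs to $\mathcal T_{l+1}$. This proves the claim.

At level $n$, (5.4) bounds both $D(\pi,\theta)$ and $\|\theta-b-K(\theta)\|$ by $C_3r_n$, for some constant $C_3$. Given $r$, take the smallest $n$ with $C_3r_n\le r$, so that $r_n\ge cr$. If $r_n<(C_0+1)N^{-1/2}$, then $Nr^2$ is bounded and the statement is trivial after increasing $C$. ∎

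**Theorem 5.4.** *Assume (H1)–(H4). Suppose that the interaction is weak, or that all elements of $\mathcal E$ are nondegenerate. There are $c,C>0$ such that, for all $N\ge1$ and $r\in(0,1]$, with probability at least $1-Ce^{-cNr^2}$:*

(a) *for every Nash equilibrium $\pi$ there is $\theta_*\in\mathcal E$ with $D(\pi,\theta_*)\le r$;*

(b) *for every $\theta_*\in\mathcal E$ there is a Nash equilibrium $\pi$ with $D(\pi,\theta_*)\le r$.*

By Proposition 4.4, $\mathcal E$ is finite. We fix $\delta_*\in(0,1]$ such that its points are at least $3\delta_*$ apart.

*Proof.* We may assume that $N$ is large and $r\ge N^{-1/2}$.

On the event of Theorem 5.3, (4.3) and (5.2) give, for each Nash equilibrium, a field $\theta_*\in\mathcal E$ with $\|\theta^\pi-\theta_*\|+\nu(\pi)+1/N\le Cr$. Apply Lemma 5.2(b) and (c) at the finitely many points of $\mathcal E$. We get $D(\pi,\theta_*)\le Cr$ with the required probability, and (a) follows by rescaling $r$.

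For weak interaction, (b) follows from (a), since Nash equilibria exist and $\mathcal E$ is a singleton.

Let now $\theta_*$ be nondegenerate. It suffices to find, with probability at least $1-Ce^{-cN}$, a Nash equilibrium with $\|\theta^\pi-\theta_*\|\le\delta_*$. Indeed, for $r\le\delta_*$ the element of $\mathcal E$ given by (a) must then be $\theta_*$. Larger values of $r$ follow by decreasing $c$.

*Step 1: an auxiliary game.* Let $\mathcal H$ be the closed unit ball of $Y$. It is compact and convex in $X$, so there is a continuous retraction $\Pi:X\to\mathcal H$. Let $\delta>0$ be small enough that $\theta_h=\theta_*+\delta h$ satisfies $\|\theta_h-\theta_*\|\le\delta_*$ for all $h\in\mathcal H$. Then $\theta_h\in\mathcal B$. For $h\in\mathcal H$ and a mixed profile $\pi$, define
$$\hat{\mathcal J}_i(\sigma)=\mathcal J_i(\sigma,\pi)-J^{\theta^\pi}(\sigma)+J^{\theta_h}(\sigma),$$
$$\mathcal N(h,\pi)=h+\frac1\delta\Lambda\big(b+\mathcal K(\theta_h,\eta^\pi)-\theta_h\big)=\Lambda\Big(\frac{\mathcal K(\theta_h,\eta^\pi)-K(\theta_*)}\delta-K'h\Big).$$
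These are continuous in all their arguments, with $\mathcal N$ regarded as a map into $X$. By the Kakutani–Fan–Glicksberg theorem [15], there is a pair $(h,\pi)$ such that $h=\Pi\mathcal N(h,\pi)$ and each $\pi_i$ is supported on minimizers of $\hat{\mathcal J}_i$.

Suppose that $\mathcal N(h,\pi)\in\mathcal H$. Then $h=\mathcal N(h,\pi)$, so $\theta_h=b+\mathcal K(\theta_h,\eta^\pi)$, which means $\theta_h=\theta^\pi$. Hence $\hat{\mathcal J}_i=\mathcal J_i(\cdot,\pi)$, and $\pi$ is the required Nash equilibrium.

*Step 2: the bound on $\mathcal N$.* Let $\varepsilon>0$, and let $h_1,\dots,h_M$ be a smooth $\varepsilon$-net of $\mathcal H$ in $X$. Decrease $\delta$ so that the fields $\theta_j=\theta_*+\delta h_j$ belong to $\mathcal C$ and
$$\|K(\theta_j)-K(\theta_*)-\delta K'h_j\|_Y\le\varepsilon\delta.$$
By Lemma 5.2(c) and (2.1), outside an event of probability exponentially small in $N$, we have for all $j$
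$$W_N(\theta_j,\varepsilon\delta)\le C_W\varepsilon\delta,\qquad\|K_N(\theta_j)-K(\theta_j)\|_Y\le\varepsilon\delta.$$

Take the pair $(h,\pi)$ of Step 1 and choose $j$ with $\|h-h_j\|\le\varepsilon$. By (5.3), every route used in $\pi$ has $\operatorname{gap}^{\theta_h}\le CN^{-1/2}\le(\varepsilon\delta)^2$ for large $N$. Lemma 5.2(a) then gives $\|\mathcal K(\theta_h,\eta^\pi)-K(\theta_j)\|_Y\le C\varepsilon\delta$. Since also $\|K'(h-h_j)\|_Y\le C\varepsilon$, we obtain
$$\|\mathcal N(h,\pi)\|_Y\le C\varepsilon,$$
with $C$ independent of $\varepsilon$ and $\delta$. Choosing $\varepsilon=1/C$ completes the proof. ∎

**Remark 5.5.** The rate $N^{-1/2}$ is optimal. Whatever the strategies,
$$\theta^{\boldsymbol\sigma}(0,\cdot)-\theta_*(0,\cdot)=\frac1N\sum_i\Psi(x_i)-\int\Psi\rho_0,$$
which has exact order $N^{-1/2}$ unless $\Psi$ is constant on $S$. Note also that, by (5.3) and Lemma 3.1, the expected cost of *every* player in Theorem 5.4 is within $C(r+N^{-1/2})$ of $\varphi^{\theta_*}(x_i)$.

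### 5.3. Gaussian fluctuations

Theorem 5.4 allows of the order of $\sqrt N$ players to take a route far from their mean field route, which is enough to contribute at the scale of the fluctuations. Our last result shows that the fluctuations are nevertheless Gaussian, and are the same for all Nash equilibria near a given MFG equilibrium.

For $\theta_*\in\mathcal E$, define
$$(\xi_N,\zeta_N)=\sqrt N\big(F_N(\theta_*)-F(\theta_*)\big).$$
By the central limit theorem in Hilbert spaces, this pair converges in law to the centered Gaussian vector $(\xi,\zeta)\in Y\times Z$ with the covariance of $F_{x_1}(\theta_*)$.

**Theorem 5.6.** *Assume (H1)–(H4) and that all elements of $\mathcal E$ are nondegenerate. Fix $\theta_*\in\mathcal E$, let $\rho^*=R(\theta_*)$, and let $\mathcal S_N$ be the set of Nash equilibria with $D(\pi,\theta_*)\le\delta_*$. Then $\mathcal S_N$ is nonempty with probability tending to one, and*
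$$\sup_{\pi\in\mathcal S_N}\mathbb E_\pi\Big[\big\|\sqrt N(\theta^{\boldsymbol\sigma}-\theta_*)-\Lambda\xi_N\big\|+\big\|\sqrt N(\rho^{\boldsymbol\sigma}-\rho^*)-\zeta_N-R'\Lambda\xi_N\big\|_Z\Big]\longrightarrow0$$
*in probability. In particular, if the routes are drawn from any measurable choice of an element of $\mathcal S_N$, then*
$$\sqrt N(\rho^{\boldsymbol\sigma}-\rho^*)\longrightarrow\zeta+R'(I-K')^{-1}\xi$$
*in law in $L^2(0,T;H^{-m}(\mathbb R^d))$.*

*Proof.* Nonemptiness follows from Theorem 5.4(b).

*Step 1: the randomization of the players is negligible.* Let $H\ge1$. By Theorem 5.4(a) and Chebyshev's inequality, for large $N$ and with probability at least $1-C/H^2$, we have $\|\xi_N\|_Y\le H$ and $D(\pi,\theta_*)\le HN^{-1/2}$ for all $\pi\in\mathcal S_N$.

Apply Lemma 5.2(b) and (c) at $\theta_*$ with radius $CHN^{-1/2}$. Outside a further event of vanishing probability, the rescaled field $h^\pi=\sqrt N(\theta^\pi-\theta_*)$ of every $\pi\in\mathcal S_N$ satisfies
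$$\|h^\pi\|_Y\le CH,\qquad\nu(\pi)\le CH^{1/2}N^{-3/4}.\tag{5.5}$$

*Step 2: linearization on a finite net.* Let $\varepsilon>0$, and let $h_1,\dots,h_M$ be a smooth $\varepsilon$-net in $X$ of the ball of $Y$ appearing in (5.5). For large $N$, the fields $\theta_j=\theta_*+N^{-1/2}h_j$ belong to $\mathcal C$.

By (4.2), the bounded variable $F_{x_1}(\theta_j)-F_{x_1}(\theta_*)$ has second moment $O(N^{-1/2})$. Its empirical mean therefore differs from its expectation by $O(N^{-3/4})$ in $L^2(\mathbb P)$. Together with Definition 4.3, this shows that, for each $j$,
$$\sqrt N\big(F_N(\theta_j)-F(\theta_*)\big)-(\xi_N,\zeta_N)-F'h_j\longrightarrow0\quad\text{in probability}.\tag{5.6}$$
Set $r=2\varepsilon N^{-1/2}$. Since $Nr\to\infty$, Lemma 5.2(c) gives $W_N(\theta_j,r)\le C_Wr$ for all $j$, with probability tending to one.

*Step 3: conclusion.* Work on the intersection of the above events with the event that all the quantities in (5.6) have norm at most $\varepsilon$. Given $\pi\in\mathcal S_N$, choose $j$ with $\|h^\pi-h_j\|\le\varepsilon$. By (5.5), for large $N$,
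$$\|\theta^\pi-\theta_j\|+\nu(\pi)+1/N\le r.$$
Lemma 5.2(b) therefore yields
$$\|\theta^\pi-b-K_N(\theta_j)\|+\mathbb E_\pi\|\rho^{\boldsymbol\sigma}-R_N(\theta_j)\|_Z\le C\varepsilon N^{-1/2}.$$
Multiply by $\sqrt N$, use (5.6) and $\theta_*=b+K(\theta_*)$, and replace $h_j$ by $h^\pi$. We obtain
$$\|h^\pi-K'h^\pi-\xi_N\|+\mathbb E_\pi\big\|\sqrt N(\rho^{\boldsymbol\sigma}-\rho^*)-\zeta_N-R'h^\pi\big\|_Z\le C\varepsilon,$$
with $C$ independent of $\varepsilon$ and $H$. Hence $\|h^\pi-\Lambda\xi_N\|\le C\varepsilon$. Moreover, by (5.5),
$$\mathbb E_\pi\|\sqrt N(\theta^{\boldsymbol\sigma}-\theta_*)-h^\pi\|=\sqrt N\,\nu(\pi)\le CH^{1/2}N^{-1/4}.$$

The supremum in the statement is thus at most $C\varepsilon$ with probability at least $1-C/H^2-o(1)$. Since $\varepsilon$ and $H$ are arbitrary, it tends to zero in probability. The convergence in law follows from that of $(\xi_N,\zeta_N)$. ∎

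By Theorem 4.5, the conclusions of Theorems 5.4 and 5.6 hold for almost every background $b^a$, whatever the strength of the interaction.

## References

[1] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, vol. 1. American Mathematical Society, 2000.

[2] A. Bressan and K. T. Nguyen. Generic properties of first order mean field games. *Dyn. Games Appl.* 13, 2023. arXiv:2210.14643.

[3] A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. *NoDEA Nonlinear Differential Equations Appl.* 25, 2018.

[4] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[5] P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.

[6] G. Carlier, A. Delalande, and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.* 25, 2025.

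[7] A. Cecchin, P. Dai Pra, M. Fischer, and G. Pelino. On the convergence problem in mean field games: a two state model without uniqueness. *SIAM J. Control Optim.* 57, 2019.

[8] G. Debreu. Economies with a finite set of equilibria. *Econometrica* 38, 1970.

[9] F. Delarue, D. Lacker, and K. Ramanan. From the master equation to mean field game limit theory: a central limit theorem. *Electron. J. Probab.* 24, 2019.

[10] F. Delarue, D. Lacker, and K. Ramanan. From the master equation to mean field game limit theory: large deviations and concentration of measure. *Ann. Probab.* 48, 2020.

[11] S. Dweik and G. Mazanti. Sharp semi-concavity in a non-autonomous control problem and $L^p$ estimates in an optimal-exit MFG. *NoDEA Nonlinear Differential Equations Appl.* 27, 2020.

[12] M. Efendiev, A. Miranville, and S. Zelik. Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$. *C. R. Acad. Sci. Paris Sér. I Math.* 330, 2000.

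[13] M. Fischer. On the connection between symmetric $N$-player games and mean field games. *Ann. Appl. Probab.* 27, 2017.

[14] M. Fischer and F. J. Silva. On the asymptotic nature of first order mean field games. *Appl. Math. Optim.* 84, 2021.

[15] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3, 1952.

[16] M. Huang, R. P. Malhamé, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[17] J. Jackson and L. Tangpi. Quantitative convergence for displacement monotone mean field games with controlled volatility. *Math. Oper. Res.* 49, 2024.

[18] D. Lacker. A general characterization of the mean field limit for stochastic differential games. *Probab. Theory Related Fields* 165, 2016.

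[19] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[20] M. Laurière and L. Tangpi. Convergence of large population games to mean field games with interaction through the controls. *SIAM J. Math. Anal.* 54, 2022.

[21] G. Mazanti and F. Santambrogio. Minimal-time mean field games. *Math. Models Methods Appl. Sci.* 29, 2019. arXiv:1804.03246.

[22] M. Nutz, J. San Martin, and X. Tan. Convergence to the mean field game limit: a case study. *Ann. Appl. Probab.* 30, 2020.

[23] A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1989.

[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[25] T. Rader. Nice demand functions. *Econometrica* 41, 1973.

[26] S. Smale. An infinite dimensional version of Sard's theorem. *Amer. J. Math.* 87, 1965.
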